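# The Overshoot of Residual Methods for Nonlinear Equations on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual methods look for a zero of a tangent vector field $F$ by moving along $\pm F$, and they break down when neither sign gives descent. In this paper we ask whether this failure is due to the direction or to the line search. We prove that near a generic zero the direction is always sufficient. Every point with residual $r$ can be led to the zero by residual steps alone, provided that the residual may rise to order $r^{2/3}$ on the way. This holds even when no choice of step-sizes solves the linearized problem. The exponent $2/3$ is optimal in every dimension $n\ge4$, and for $n\le5$ we find the exact exponent of almost every zero. A spectral condition decides whether a rise by an unbounded factor is needed. When it is, the standard nonmonotone line searches fail from most nearby points, whatever the step-size rule. Finally, for the eigenvector field of a large nonsymmetric Gaussian matrix, with high probability no residual method can reach any zero from a typical starting point.

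## 1 Introduction

Let $F$ be a smooth tangent vector field on an $n$-dimensional Riemannian manifold $\mathcal M$ with a retraction $R$. We study the equation
$$F(X)=0_X \tag{1}$$
and the *residual methods* for it, that is, the iterations
$$X_{k+1}=S_{t_k}(X_k),\qquad S_t(X):=R_X[-tF(X)],\qquad t_k\in\mathbb R. \tag{2}$$
In $\mathbb R^n$ this class contains the method SANE of La Cruz and Raydan [9] and its derivative-free version [8]. Oviedo and Lara [12] extended SANE to manifolds. Their method RSANE takes the sign of $t_k$ from $\sigma_k=\langle JF(X_k)[F(X_k)],F(X_k)\rangle$, and its size from a Barzilai–Borwein rule safeguarded by the Zhang–Hager line search [18]. They show that either $\liminf\|F(X_k)\|=0$, or the method stops at a *bad breakdown*, where $|\sigma_k|$ is small compared with $\|F(X_k)\|^2$. As a remedy they suggest changing direction.

The existing local theory avoids this situation by hypothesis. It assumes that $\langle JF[F],F\rangle$ does not vanish near the zero [8], or it imposes conditions on the Jacobian and on the step-sizes that the method generates [10]. The accelerated method of Birgin and Martínez [2] uses additional directions.

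For linear $F$, scheme (2) is Richardson's iteration, whose parameters were studied for nonsymmetric matrices by Opfer and Schober [11]. Jordan [6] treated it as a control system and studied its reachable sets; see also Tie [17]. More recently, Shugart and Altschuler [14] showed that forward and backward steps produce a useful second-order drift in min-max problems. They use different step-sizes in two blocks of variables, and they observe that a common real step-size, as in (2), fails on bilinear problems.

These works lead to a question that we have not found in the literature. *Is it really necessary to leave the residual direction, or would it be enough to let the residual grow? If so, by how much?*

Call the *overshoot* $H(X)$ the lowest ceiling on $\|F(X_k)\|$ under which (2) can converge from $X$ to a nearby zero $X_*$, and let $r=\|F(X)\|$. For almost every choice of the linear and quadratic terms of $F$ at $X_*$, we prove the following.

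* If the Jacobian $A=JF(X_*)$ is not *blocked* (Definition 3), then $H(X)\le Cr$. This is always the case for $n\le3$.
* Blocked or not, $H(X)\le Cr^{\theta(A)}$ for **every** $X$ near $X_*$, with an explicit exponent $\theta(A)\ge2/3$ (Theorem 1).
* If $A$ is blocked, then $H(X)\ge cr^{\theta'}$ for most $X$ near $X_*$, with $\theta'<1$ (Theorem 2). We have $\theta'=\theta(A)$ when $n\le5$, and on an open set of Jacobians in every higher dimension. The constant $2/3$ cannot be improved (Corollary 1).

The first item follows from an elementary argument about the linear problem. The other two are our main results, and they are nonlinear. For a blocked Jacobian, the linearized iteration fails from almost every point for all step-sizes, and it is the quadratic part of $F$ that restores convergence.

Two general ideas in the proof come from control theory. One is to use second-order terms to move where the linearization cannot [4]. The other is to enlarge the set of available motions by taking limits [7].

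Section 2 fixes the geometric setting. Section 3 introduces blocked Jacobians and a steering procedure, and Section 4 contains the convergence analysis. Section 5 treats the eigenvector field on the sphere, which shows that a genericity hypothesis is needed. Section 6 concludes.

## 2 Preliminaries on Riemannian Geometry

Throughout, smooth means $C^\infty$. The letters $c,C$ denote positive constants that may depend on $F$, $R$ and $X_*$, but not on the starting point.

**Definition 1** ([1]). A *retraction* is a smooth map $R:T\mathcal M\to\mathcal M$ whose restrictions $R_X$ to the tangent spaces satisfy $R_X[0_X]=X$ and $DR_X[0_X]=\mathrm{id}$.

Fix a zero $X_*$ at which $A=JF(X_*)$ is invertible, and put $E=T_{X_*}\mathcal M$. In the chart $\xi=R_{X_*}^{-1}$ the field has the form
$$A\xi+Q[\xi,\xi]+O(\|\xi\|^3),$$
with $Q$ symmetric and bilinear. We write the eigenvalues of $A$ as $\lambda_j=\alpha_j+\mathrm i\beta_j$.

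**Assumption 1.** The eigenvalues of $A$ are simple. There is a smooth chart $z$ with values in $E$, with $z(X_*)=0$ and $Dz(X_*)=\mathrm{id}$, in which $F$ is the linear field $Az$.

Choose eigenvectors $e_j$ that are real for real eigenvalues and conjugate for conjugate eigenvalues. Let $\bar j$ be the index of $\bar\lambda_j$. We write $z=\sum z_je_j$ and use the norm $|z|=\max_j|z_j|$. For a bilinear map $N$, the $i$-th coordinate of $N[e_j,e_k]$ is denoted by $N^i_{jk}$.

**Assumption 2.** For all $i,j$:

1. $\alpha_i=\alpha_j$ only if $i\in\{j,\bar j\}$;
2. $\alpha_i\ne2\alpha_j$, so that in particular $\alpha_i\neq0$;
3. $\beta_i\neq2\beta_j$ if $\beta_i\ne0$;
4. $Q^i_{jj}\ne0$.

Sternberg's theorem [15] provides a smooth linearizing chart whenever there is no relation $\lambda_i=\sum m_j\lambda_j$ with integers $m_j\ge0$ and $\sum m_j\ge2$. Hence **both assumptions hold for Lebesgue-almost every pair $(A,Q)$, whatever the higher-order terms of $F$ are.**

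Under Assumption 1 we identify points with their coordinates $z$. By Taylor's formula, $R_z[u]=z+u+\Gamma(z,u)[u,u]$, where $\Gamma$ is smooth and takes values in the symmetric bilinear maps. Therefore
$$S_t(z)=(I-tA)z+t^2\,\Gamma(z,-tAz)[Az,Az]. \tag{3}$$

Put $\Gamma_0=\Gamma(0,0)$ and $N[z,z']=\Gamma_0[Az,Az']$. The two charts are related by $z=\xi+\Gamma_0[\xi,\xi]+O(|\xi|^3)$. Comparing the quadratic terms of the field gives $Q[\xi,\xi]=A\Gamma_0[\xi,\xi]-2\Gamma_0[\xi,A\xi]$. Thus $\lambda_j^2Q^i_{jj}=(\lambda_i-2\lambda_j)N^i_{jj}$, and Assumption 2 implies
$$N^i_{jj}\ne0\quad\text{for all }i,j. \tag{4}$$

Fix $\rho\in(0,1]$ such that the chart covers the ball $|z|\le2\rho$. On this ball, $c_0|z|\le\|F\|\le C_0|z|$ for some constants $c_0,C_0>0$. Fix also a small $\Delta>0$ with the following property. Whenever $|z|\le\rho$ and $|t|\,\|F(z)\|\le\Delta$, formula (3) holds with $\Gamma$ bounded, and
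$$|S_t(z)|\le2\rho,\qquad |t|\,|Az|\le2\,|S_t(z)-z|. \tag{5}$$

**Definition 2.** A *residual sequence* is a sequence (2) with $|t_k|\,\|F(X_k)\|\le\Delta$ for all $k$. The *overshoot* at $X$ is
$$H(X)=\inf\Big\{\sup_k\|F(X_k)\| :\ (X_k)\text{ is a residual sequence},\ X_0=X,\ X_k\to X_*\Big\}.$$

The bound $\Delta$ keeps the problem local. It excludes, for instance, a step that travels around a geodesic loop. Apart from this bound, the step-sizes may depend on $F$ and $X_0$ in any way.

## 3 Residual Approach near a Zero of a Tangent Vector Field

### 3.1 Blocked Jacobians

Let $\Lambda$ be the set of eigenvalues of $A$ with positive imaginary part. A *weight* is a probability vector $w$ on $\Lambda$. We put
$$\Phi_w(t)=\sum_{\lambda_j\in\Lambda}w_j\log|1-t\lambda_j|.$$

**Definition 3.** A weight $w$ is *blocking* if $\Phi_w\ge0$ on $\mathbb R$. It is *strictly blocking* if $\Phi_w(t)\ge\gamma\min(t^2,1)$ on $\mathbb R$ for some $\gamma>0$. The Jacobian is *(strictly) blocked* if it has a (strictly) blocking weight.

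For the linear iteration $z\mapsto(I-tA)z$, a blocking weight makes $\prod|z_j|^{w_j}$ nondecreasing. This rules out convergence from almost every point.

A blocking weight satisfies $\Phi_w'(0)=0$, that is,
$$\sum_j w_j\alpha_j=0. \tag{6}$$
So a blocked Jacobian without purely imaginary eigenvalues has nonreal eigenvalues on both sides of the imaginary axis, which requires $n\ge4$. Gradient fields, such as those tested in [12], have real spectra at their zeros and are never blocked.

**Lemma 1.** *If $A$ is not blocked, there is a periodic sequence of step-sizes for which (2) converges R-linearly to $X_*$ from every nearby point, with $\|F(X_k)\|\le C\|F(X_0)\|$.*

*Proof.* Suppose first that $\Lambda\neq\emptyset$. Consider the convex hull of the vectors $(\log|1-t\lambda|)_{\lambda\in\Lambda}$, $t\in\mathbb R$. If it missed the open negative orthant, a separating hyperplane would give a blocking weight. So some finite convex combination has only negative entries, and its coefficients may be taken rational.

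Clearing denominators gives $p(\lambda)=\prod_l(1-t_l\lambda)$ with $|p|<1$ on $\Lambda$. Multiply a high power of $p$ by the factors $1-\lambda/\lambda_j$ of the real eigenvalues. The resulting polynomial $\tilde p$ has modulus less than one on the whole spectrum. If $\Lambda=\emptyset$, these last factors alone suffice.

The corresponding composition of steps fixes $X_*$, and its derivative there is $\tilde p(A)$. It is therefore a local contraction in a suitable norm. ∎

**Lemma 2.** *If $w$ is blocking for the numbers $\alpha_j+\mathrm i\beta_j$, then it is strictly blocking for the numbers $\alpha_j+\mathrm is\beta_j$, for every $s>1$. The matrices that are blocked but not strictly blocked form a null set.*

*Proof.* The first claim follows from
$$|1-t(\alpha+\mathrm is\beta)|^2=|1-t(\alpha+\mathrm i\beta)|^2+(s^2-1)\beta^2t^2$$
and $|1-t(\alpha+\mathrm i\beta)|^2\le C\max(1,t^2)$.

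Near a matrix with simple eigenvalues, the numbers $(\alpha_j,\beta_j)_{\lambda_j\in\Lambda}$ are part of a smooth coordinate system. By the first claim, each curve $s\mapsto(\alpha_j,s\beta_j)_j$ contains at most one point that is blocked but not strictly blocked. Fubini's theorem gives the second claim. ∎

The next lemma gives a nonempty open set of strictly blocked matrices in each dimension $n\ge4$.

**Lemma 3.** *Let $\lambda,\mu\in\Lambda$ with $a=\operatorname{Re}\lambda>0$ and $b=-\operatorname{Re}\mu>0$. If*
$$|\lambda|^2>4a\max(a,b),\qquad|\mu|^2>4b\max(a,b),$$
*then the following weight is strictly blocking:*
$$w_\lambda=\frac b{a+b},\qquad w_\mu=\frac a{a+b}. \tag{7}$$

*Proof.* The hypothesis survives a small decrease of the imaginary parts. By Lemma 2 it is therefore enough to prove $\Phi_w\ge0$, and by symmetry we may take $t>0$. With $u=2at-|\lambda|^2t^2$, we must show that
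$$\frac1a\log(1-u)+\frac1b\log(1+2bt+|\mu|^2t^2)\ge0.$$
This is clear if $u\le0$. Otherwise $t<2a/|\lambda|^2$, so $2bt<1$. Moreover $u\le a^2/|\lambda|^2<1/4$ and $u\le2at$. Hence
$$\log(1-u)\ge-u-u^2\ge-2at+(|\lambda|^2-4a^2)t^2\ge-2at,$$
while $1+2bt+|\mu|^2t^2\ge1+2bt+(2bt)^2\ge e^{2bt}$. The two terms are thus at least $-2t$ and $2t$. ∎

### 3.2 A Nonmonotone Steering Procedure

Suppose that Assumptions 1 and 2 hold. Many small steps approximate the flow $\varphi_s(z)=e^{-sA}z$, in either direction of time. It is therefore convenient to work with *words*, by which we mean finite compositions of steps $S_t$ and flows $\varphi_s$. The *height* of a word at $z$ is the largest norm of a point visited, including the points on the flow arcs.

The procedure removes the eigencomponents one conjugate pair at a time. The flow first shrinks one component until it is no larger than the square of the others. At that scale the quadratic term in (3) can cancel it exactly. We call this *landing* on an invariant subspace, and Lemma 6 supplies the word that does it. The backward flow then undoes the growth of the other components.

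**Algorithm 1** (one sweep)

*Require:* a point $z$ with $r=|z|>0$ small. The sweep stops as soon as the current point has norm at most $r/4$.

1. Apply $S_{1/\lambda}$ once for each real eigenvalue $\lambda$ of $A$.
2. Let $Y$ be the real invariant subspace of the nonreal eigenvalues. If $Y\ne E$, land on $Y$.
3. **While** $A|_Y$ has eigenvalues on both sides of the imaginary axis:
   * (a) Orient time so that the largest growth rate $a$ of the flow on $Y$ does not exceed its largest decay rate $b$.
   * (b) Remove from $Y$ the invariant plane that decays at rate $b$. Write the current point as $y+v$, with $y$ in the new $Y$ and $v$ in that plane.
   * (c) Follow the flow up to the first time $T\ge0$ at which $|v|\le|y|^2$.
   * (d) Land on $Y$.
   * (e) Follow the flow backwards for time $T$.
4. Follow the flow in the direction in which it contracts $Y$.

The height of a sweep is governed by the exponent
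$$\theta(A)=\min\Big\{\frac{a+b}{a+b+\min(a,b)}\ :\ \lambda,\mu\in\Lambda,\ a=\operatorname{Re}\lambda>0,\ b=-\operatorname{Re}\mu>0\Big\}, \tag{8}$$
with $\theta(A)=1$ if there is no such pair. Since $\min(a,b)\le(a+b)/2$, we always have $\theta(A)\ge2/3$.

**Remark 1.** Algorithm 1 uses the linearizing chart, so it is not a practical solver. Its purpose is to determine what the residual direction can achieve.

## 4 Convergence Analysis

Assumptions 1 and 2 are in force up to the end of the proof of Theorem 1. We first construct the landing.

Let $E=Y\oplus V$ be a splitting into nonzero real invariant subspaces, with projections $\pi_Y,\pi_V$. For $\delta>0$ substitute $z=\delta y+\delta^2v$, with $y\in Y$ and $v\in V$. The flows keep their form, and (3) becomes
$$(y,v)\mapsto\big((I-tA)y+\delta t^2\pi_YG,\ (I-tA)v+t^2\pi_VG\big), \tag{9}$$
where $G=\Gamma(\delta u,-t\delta Au)[Au,Au]$ and $u=y+\delta v$. This map is smooth in all its variables, including at $\delta=0$. There it reduces to the *model step*
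$$\bar S_t(y,v)=\big((I-tA)y,\ (I-tA)v+t^2\pi_VN[y,y]\big).$$

A *model word* is a finite composition of model steps and flows. We shall use in particular
$$\bar S_{s,t}:=\varphi_{-s}\circ\bar S_t\circ\varphi_s:\ (y,v)\mapsto\big((I-tA)y,\ (I-tA)v+t^2f(s,y)\big), \tag{10}$$
where $f(s,y)\in V$ has coordinates
$$f_i(s,y)=\sum_{j,k}N^i_{jk}\,y_jy_k\,e^{s(\lambda_i-\lambda_j-\lambda_k)}.$$

Let $\mathcal I$ index the eigenvalues of $A|_V$ with $\beta_i\ge0$. The coordinates $(v_i)_{i\in\mathcal I}$ identify $V$ with a product of copies of $\mathbb R$ (for $\beta_i=0$) and $\mathbb C$ (for $\beta_i>0$). For $y\ne0$, let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme values of $\alpha_j$ on the support $\{j:y_j\neq0\}$.

**Lemma 4.** *Let $y\neq0$ and $i\in\mathcal I$. There are trigonometric polynomials $g_i^\pm$, with real frequencies, such that*
$$f_i(s,y)=e^{s(\alpha_i-2\alpha_{\min})}\big(g_i^+(s)+o(1)\big)\quad\text{as }s\to+\infty,$$
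$$f_i(s,y)=e^{s(\alpha_i-2\alpha_{\max})}\big(g_i^-(s)+o(1)\big)\quad\text{as }s\to-\infty.$$
*Each $g=g_i^\pm$ has the following properties.*

* *(a) Every value of $g$ is a limit of $g(s)$ along a sequence $s\to+\infty$, and also along a sequence $s\to-\infty$.*
* *(b) If $\beta_i=0$, then $g$ is real and not identically zero.*
* *(c) If $\beta_i>0$, then the values of $g$ generate $\mathbb C$ as a convex cone.*

*Proof.* By item 1 of Assumption 2, the relevant extreme real part belongs to a single eigenvalue $\lambda_j$ with $\beta_j\ge0$, and to its conjugate. Collecting the dominant terms gives $g(s)=N^i_{jj}y_j^2e^{\mathrm i\beta_is}$ if $\beta_j=0$. If $\beta_j>0$, it gives
$$g(s)=N^i_{jj}y_j^2e^{\mathrm i(\beta_i-2\beta_j)s}+2N^i_{j\bar j}|y_j|^2e^{\mathrm i\beta_is}+N^i_{\bar j\bar j}\bar y_j^{\,2}e^{\mathrm i(\beta_i+2\beta_j)s}.$$
In both cases the frequency $\beta_i+2\beta_j$ has a nonzero coefficient, by (4). For $\beta_i=0$ these expressions are real, because $N$ is real. This proves (b).

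By simultaneous Diophantine approximation, there are $T_m\to\infty$ with $e^{\mathrm i\beta T_m}\to1$ for each frequency $\beta$ of $g$. Then $g(s\pm T_m)\to g(s)$, which proves (a).

If (c) failed, we would have $\operatorname{Re}(\kappa g)\ge0$ for some $\kappa\ne0$. By item 3 of Assumption 2, no frequency of $g$ vanishes. So $\operatorname{Re}(\kappa g)$ is a nonnegative trigonometric polynomial with mean zero, and it vanishes identically. This is impossible, since $\beta_i+2\beta_j$ is positive and exceeds the modulus of every other frequency of $g$. ∎

The next lemma shows that in the model the $V$-component can be steered freely, at a fixed cost in the $Y$-component. Let $p(A)$ be the product of the factors $I-A/\lambda_i$ over the real eigenvalues of $A|_V$. It is invertible on $Y$.

**Lemma 5.** *Let $y\ne0$ and $v,v^\circ\in V$. Then model words take $(y,v)$ arbitrarily close to $(p(A)y,v^\circ)$.*

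*Proof.* Order $\mathcal I$ as follows. First take the indices with $\alpha_i<2\alpha_{\min}$, by decreasing $\alpha_i$. Then take those with $\alpha_i>2\alpha_{\min}$, by increasing $\alpha_i$. By Assumption 2 this lists all of $\mathcal I$ without ties. Relabel the indices as $1,\dots,m$.

For each $k$, model words act on the truncated states $(y,v_1,\dots,v_k)$. Write $q\rightsquigarrow q'$ if $q'$ lies in the closure of the set of truncated states reachable from $q$. This relation is transitive, because words are continuous.

*Changing one coordinate.* Let $y'$ have the same support as $y$. Let $g$ be $g_k^-$ if $k$ is in the first group and $g_k^+$ otherwise, computed at $y'$. We claim that for all $\kappa\ge0$ and $s_0\in\mathbb R$,
$$(y',v_1,\dots,v_k)\rightsquigarrow(y',v_1,\dots,v_{k-1},v_k+\kappa g(s_0)). \tag{11}$$

If $k$ is in the first group, apply (10) with $t^2=\kappa e^{-s(\alpha_k-2\alpha_{\max})}$. Let $s\to-\infty$ along a sequence on which $g(s)\to g(s_0)$. Since $\alpha_k<2\alpha_{\max}$, we have $t\to0$, while $t^2f_k\to\kappa g(s_0)$. For $i<k$ we have $\alpha_i>\alpha_k$, so $t^2f_i=O(e^{s(\alpha_i-\alpha_k)})\to0$.

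If $k$ is in the second group, take $t^2=\kappa e^{-s(\alpha_k-2\alpha_{\min})}$ and let $s\to+\infty$ in the same way. Again $t\to0$ and $t^2f_k\to\kappa g(s_0)$. Now $\alpha_i<\alpha_k$ for all $i<k$, so $t^2f_i\to0$. This proves (11).

Write $q=(y',v_1,\dots,v_{k-1})$. If $\beta_k>0$, then (11) and Lemma 4(c) give
$$(q,v_k)\rightsquigarrow(q,u)\quad\text{for every }u\in\mathbb C. \tag{12}$$

If $\beta_k=0$, then (11) and Lemma 4(b) allow us to make $|v_k|$ arbitrarily large without changing $q$. Given $d\in\mathbb R$, follow this by $\bar S_t$ with $t=(1-d/v_k)/\lambda_k$. The $k$-th coordinate becomes $d+t^2N[y',y']_k$, and $t\to1/\lambda_k$ as $|v_k|\to\infty$. Since $d$ is arbitrary,
$$(q,v_k)\rightsquigarrow(\bar S_{1/\lambda_k}(q),u)\quad\text{for every }u\in\mathbb R. \tag{13}$$

*Induction.* Let $y^{(k)}$ be obtained from $y$ by applying $I-A/\lambda_i$ for the real $\lambda_i$ with $i\le k$. It has the same support as $y$. We show that
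$$(y,v_1,\dots,v_k)\rightsquigarrow(y^{(k)},u_1,\dots,u_k)\quad\text{for all }u_1,\dots,u_k.$$
The case $k=0$ is trivial.

For the inductive step, define a truncated state $q^\circ$ with $Y$-component $y^{(k-1)}$ as follows. If $\beta_k>0$, put $q^\circ=(y^{(k-1)},u_1,\dots,u_{k-1})$. If $\beta_k=0$, define it by $\bar S_{1/\lambda_k}(q^\circ)=(y^{(k)},u_1,\dots,u_{k-1})$. This is possible because $1-\lambda_i/\lambda_k\neq0$ for $i<k$.

By the induction hypothesis, some word reaches a state $(q,v_k')$ with $q$ as close to $q^\circ$ as we wish. Model words act diagonally on $Y$, so for $q$ close enough its $Y$-component has the same support as $y$. Apply (12) or (13) with $u=u_k$; both hold whatever $v_k'$ is. Letting $q\to q^\circ$ completes the induction. The case $k=m$ is the lemma. ∎

We now pass from approximate steering in the model to exact landing for the true steps.

**Lemma 6** (landing). *For every $L>0$ there are $\delta_0>0$ and $K\ge1$ with the following property. Let $y\in Y$ and $v\in V$ satisfy $0<|y|\le\delta_0$ and $|v|\le L|y|^2$. Then a word of height at most $K|y|$, with step-sizes bounded by $K$, takes $y+v$ to a point $y'\in Y$ such that*
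$$|y_j'|\le K\big(|y_j|+|y|^2\big)\quad\text{for all }j. \tag{14}$$

*Proof.* Rescale with $\delta=|y|$. The rescaled point lies in the compact set $\Omega=\{|y|=1,\ |v|\le L\}$. Fix $(y^0,v^0)\in\Omega$ and put $y^\circ=p(A)y^0\ne0$.

We first check that the vectors $f(s,y^\circ)$, $s\in\mathbb R$, span $V$. Otherwise $\operatorname{Re}\sum_{i\in\mathcal I}\kappa_if_i(s,y^\circ)\equiv0$ for some $\kappa\ne0$, with $\kappa_i$ real whenever $\beta_i=0$. Among the indices with $\kappa_i\neq0$, take the one with largest $\alpha_i$. Lemma 4 gives $\operatorname{Re}(\kappa_ig_i^+(s))\to0$ as $s\to+\infty$. By (a) this function vanishes identically, which contradicts (b) or (c).

Choose $s_1,\dots,s_d$, where $d=\dim V$, such that the vectors $f(s_l,y^\circ)$ form a basis of $V$. For $\mathbf t\in\mathbb R^d$ put
$$W_{\mathbf t}=\bar S_{s_d,t_d}\circ\dots\circ\bar S_{s_1,t_1}.$$
For small $\mathbf t$, formula (10) gives
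$$\pi_VW_{\mathbf t}(y^\circ,v)=\prod_l(I-t_lA)\,\big(v+\psi(\mathbf t)\big),\qquad \psi(\mathbf t)=\sum_lt_l^2f(s_l,y^\circ)+O(|\mathbf t|^3),$$
with $\psi$ smooth. At $\mathbf t^\circ=(\tau,\dots,\tau)$, the columns of $D\psi$ are $2\tau f(s_l,y^\circ)+O(\tau^2)$. Fix $\tau>0$ so small that $D\psi(\mathbf t^\circ)$ and $I-\tau A$ are invertible, and put $v^\circ=-\psi(\mathbf t^\circ)$.

Then $\mathbf t^\circ$ is a nondegenerate zero of $\mathbf t\mapsto\pi_VW_{\mathbf t}(y^\circ,v^\circ)$. By the implicit function theorem, a nondegenerate zero persists for all starting points in a neighbourhood $U$ of $(y^\circ,v^\circ)$. Lemma 5 gives a model word $W'$ that takes $(y^0,v^0)$ into $U$. So $\mathbf t\mapsto\pi_VW_{\mathbf t}W'(y^0,v^0)$ has a nondegenerate zero.

Now replace each model step in $W_{\mathbf t}W'$ by the true rescaled step (9). The final $V$-component is smooth in $(\mathbf t,y,v,\delta)$. A second use of the implicit function theorem gives a bounded function $\mathbf t(y,v,\delta)$ that makes this component vanish, for all $(y,v)$ near $(y^0,v^0)$ and all small $\delta$.

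Finitely many such neighbourhoods cover $\Omega$. We thus obtain $\delta_0$, together with a uniform bound on the number of maps in the word, on its step-sizes and on its flow times. In the original variables, each of these maps multiplies $z_j$ by a bounded factor and adds $O(|z|^2)$, by (3). This gives the bound on the height and (14). ∎

**Lemma 7.** *For small $r$, Algorithm 1 is well defined and reaches a point of norm at most $r/4$. Its word has uniformly bounded step-sizes and height at most $Cr^{\theta(A)}$.*

*Proof.* Write $\theta=\theta(A)$. After Step 1 the point has norm at most $Cr$, and by (3) its components along the real eigenvectors are $O(r^2)$. If the sweep has not stopped, its component in $Y$ therefore has norm greater than $r/4$. Lemma 6 then applies with a fixed $L$. So Step 2 has height at most $Cr$ and ends in $Y$.

Consider a pass through Step 3 that starts from a point of small norm $r_1$. Let $y(s),v(s)$ be the components along the flow in (c). For $0\le s\le T$ we have
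$$|y(s)|\le r_1e^{as},\qquad |v(s)|\le r_1e^{-bs},\qquad|y(s)|^2\le r_1e^{-bs}. \tag{15}$$
If $T>0$, the last inequality follows from $|y(s)|^2\le|v(s)|$. If $T=0$, it follows from $r_1\le1$.

Raise the first inequality to the power $b$ and the third to the power $a$, and multiply them. This gives $|y(s)|^{2a+b}\le r_1^{a+b}$. Since $a\le b$, we conclude that
$$|y(s)|\le r_1^{(a+b)/(2a+b)}\le r_1^{\theta}. \tag{16}$$

If $T=\infty$, then the point tends to zero by (15), and the sweep stops. The sweep has also stopped if $y(T)=0$, since then $v(T)=0$.

Otherwise Lemma 6 applies, with $L=1$ and with $V$ the full invariant complement of the new $Y$. The landing has height at most $Kr_1^\theta$. By (14) and (15), it ends at a point $y'\in Y$ with
$$|y_j'|\le K\big(|y_j(T)|+r_1e^{-bT}\big).$$
The backward flow expands $Y$ at rate at most $b$. So after time $u\in[0,T]$ in (e), the $j$-th coordinate has modulus at most
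$$K\big(|y_j(T-u)|+r_1e^{-b(T-u)}\big).$$
By (16), the pass has height at most $2Kr_1^\theta$. Taking $u=T$ shows that it ends at norm at most $2Kr_1$.

There are fewer than $n/2$ passes, so $r_1\le Cr$ in each of them. When the loop ends, all real parts on $Y$ have the same sign, and Step 4 decreases the norm to $r/4$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, every point $X$ sufficiently close to $X_*$ is the initial point of a residual sequence that converges to $X_*$. Its step-sizes are bounded independently of $X$, and*
$$H(X)\le C\,\|F(X)\|^{\theta(A)}\le C\,\|F(X)\|^{2/3}.$$

*Proof.* By (3), $S_t$ is a consistent one-step scheme for $\dot z=-Az$. Hence, as $m\to\infty$, the first $m$ iterates of $S_{s/m}$ converge uniformly to the flow arc of duration $s$. The convergence is locally uniform in the starting point.

Replace every flow in the word of Lemma 7 in this way. For large $m$ we obtain finitely many true steps that lead from norm $r$ to norm at most $r/2$, with height at most $Cr^{\theta(A)}$.

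Lemma 7 applies to every small nonzero starting point, so we can repeat the construction until $X_*$ is reached, or else indefinitely. The $l$-th repetition has height at most $C(2^{-l}r)^{\theta(A)}$, so the whole sequence converges to $X_*$. The step-sizes are bounded, so $|t_k|\,\|F(X_k)\|\le\Delta$ when $r$ is small. ∎

We turn to the lower bound. The quantity that obstructs the linear iteration remains monotone for the true steps, as long as none of its factors falls to the scale of the quadratic terms.

**Theorem 2.** *Let Assumption 1 hold, and let $w$ be a strictly blocking weight with smallest positive entry $w_*$. Put $P(z)=\prod_{w_j>0}|z_j|^{w_j}$. There is $L\ge1$ with the following property. If a finite or infinite residual sequence $(z^k)$ satisfies $|z^k|\le h\le\rho$ for all $k$, and $P(z^0)\ge Lh^{1+w_*}$, then*
$$|z^k|\ge P(z^k)\ge P(z^0)\quad\text{for all }k. \tag{17}$$
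*Consequently, $H(z)\ge c\,P(z)^{1/(1+w_*)}$ for all $|z|\le\rho$.*

*Proof.* We may take $\gamma\le1$ in Definition 3. Consider one step $z'=S_t(z)$ with $|z|,|z'|\le h$ and $P(z)\ge Lh^{1+w_*}$.

By (5) we have $|t|\,|Az|\le4h$, and also $|t|\,|Az|\le C|t|h$. So (3) gives
$$|z_j'-(1-t\lambda_j)z_j|\le C\min(t^2,1)\,h^2.$$
If $w_j>0$, then
$$|z_j|^{w_j}h^{1-w_j}\ge P(z)\ge Lh^{1+w_*}\ge Lh^{1+w_j},$$
so that $|z_j|\ge Lh^2$. Moreover $|1-t\lambda_j|\ge\beta_j/|\lambda_j|>0$ for every real $t$. Hence
$$z_j'=(1-t\lambda_j)z_j(1+\varepsilon_j),\qquad|\varepsilon_j|\le\frac CL\min(t^2,1).$$
Choose $L\ge1$ with $C/L\le\gamma/2$. Since $\log(1-x)\ge-2x$ on $[0,1/2]$, we get
$$\log P(z')-\log P(z)\ge\Phi_w(t)-\gamma\min(t^2,1)\ge0.$$
Induction on $k$ proves (17).

For the last claim, take a residual sequence from $z\neq0$ that converges to $X_*$, and put $h=c_0^{-1}\sup_k\|F(X_k)\|$. If $h>\rho$, the required bound holds for small $c$, because $P(z)\le1$. If $h\le\rho$, then (5) shows inductively that all iterates remain in the chart and satisfy $|z^k|\le h$. Convergence and (17) then force $P(z)<Lh^{1+w_*}$. ∎

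In the following corollaries, volume is measured in the chart. The ball $|z|\le r$ is a product of discs and intervals. So for nonreal $\lambda_j$, the set $|z_j|<\varepsilon r$ has relative volume $\varepsilon^2$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that the weight (7) is strictly blocking for a pair that attains the minimum in (8). Then for small $r$ and $\varepsilon\in(0,1)$,*
$$c\,(\varepsilon r)^{\theta(A)}\le H(z)\le C\,r^{\theta(A)}$$
*on the ball $|z|\le r$, outside a set of relative volume at most $2\varepsilon^2$. The hypothesis on the weight holds in each of the following cases.*

* *(a) $A$ is strictly blocked and $\Lambda$ has two elements. This includes every strictly blocked case with $n\le5$.*
* *(b) $\Lambda$ meets both sides of the imaginary axis, and $\min_\Lambda|\lambda|>2\max_\Lambda|\operatorname{Re}\lambda|$.*

*For every $n\ge4$ the exponent $2/3$ is attained, and no larger exponent is valid in Theorem 1 for almost every $(A,Q)$.*

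*Proof.* For the weight (7) we have $w_*=\min(a,b)/(a+b)$, so $1/(1+w_*)=\theta(A)$. Outside a set of relative volume at most $2\varepsilon^2$ we have $P(z)\ge\varepsilon r$. Theorems 1 and 2 now give the two bounds.

In case (a), equation (6) forces the blocking weight to be (7). In case (b), Lemma 3 applies to every pair in (8).

Finally, let $A$ have the eigenvalues $\pm1\pm3\mathrm i$, together with $3,3^2,\dots,3^{n-4}$ if $n>4$. Choose a real $\Gamma_0$ with all $(\Gamma_0)^i_{jj}\neq0$. Near $X_*$, let $F$ be the field that equals $Az$ in the chart $z=\xi+\Gamma_0[\xi,\xi]$. Both assumptions and (b) hold, and $\theta(A)=2/3$. All nearby matrices also satisfy (b), and their exponents are close to $2/3$. ∎

**Corollary 2.** *Under the hypotheses of Theorem 2, consider any method (2) with $|t_k|\le\tau_M$ and $\|F(X_k)\|\le M\|F(X_0)\|$, for fixed constants $\tau_M$ and $M$. Let $r$ be small. For all starting points in the ball $|z|\le r$, outside a set of relative volume $O(r^{2w_*})$, we have*
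$$\inf_k\|F(X_k)\|\ge c_0P(z^0)>0.$$
*The exceptional set does not depend on the step-size rule.*

*Proof.* For small $r$ the iterates form a residual sequence. As in the proof of Theorem 2, they satisfy $|z^k|\le h:=MC_0r/c_0$. So (17) holds unless $P(z^0)<Lh^{1+w_*}$. In that case $|z^0_j|<Cr^{1+w_*}$ for some $\lambda_j\in\Lambda$. ∎

**Remark 2.** Corollary 2 applies to SANE and RSANE with $M=1$. It also applies to the approximate norm descent rule $\|F(X_{k+1})\|\le(1+\eta_k)\|F(X_k)\|$ of [10], with $M=\prod(1+\eta_k)$. By [12, Theorem 1], RSANE must therefore end in a bad breakdown from these starting points, once its tolerance is below $c_0P(z^0)$. For line searches with an additive allowance, as in [8], Theorem 2 gives a lower bound on the allowance that is needed.

## 5 Eigenvector Computation on the Sphere

The first test problem of [12] is the field
$$F(x)=Bx-(x^\top Bx)x\quad\text{on }S^{n-1},\qquad R_x[\xi]=\frac{x+\xi}{\|x+\xi\|}, \tag{18}$$
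with $B$ symmetric. Here $B$ is any real $n\times n$ matrix with simple eigenvalues $\nu_j$. The zeros of $F$ are the real unit eigenvectors of $B$.

At a zero $x_*$ with eigenvalue $\nu_0$, the Jacobian is $(I-x_*x_*^\top)(B-\nu_0I)$, restricted to $x_*^\perp$. Its eigenvalues are $\lambda_j=\nu_j-\nu_0$, $j\neq0$. The quadratic term is $Q[\xi,\xi]=-(x_*^\top B\xi)\xi$, so item 4 of Assumption 2 fails when $n\ge3$. The next lemma shows that the conclusion of Theorem 1 can then fail too, even with steps of arbitrary length.

**Lemma 8.** *Suppose that the Jacobian of (18) at $x_*$ is blocked. Then almost every $x_0\in S^{n-1}$ lies in a closed set that is invariant under all the steps $S_t$, $t\in\mathbb R$, and contains neither $x_*$ nor $-x_*$.*

*Proof.* Let $\ell_j$ be nonzero linear forms with $\ell_jB=\nu_j\ell_j$. For a blocking weight $w$, put $P(x)=\prod_{w_j>0}|\ell_j(x)|^{w_j}$.

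Every step has the form $x'=\kappa x-\sigma(B-\nu_0I)x$, with $\kappa,\sigma$ real. Hence $\ell_0(x')=\kappa\ell_0(x)$ and
$$P(x')=P(x)\prod_j|\kappa-\sigma\lambda_j|^{w_j}\ge|\kappa|\,P(x).$$
For $\kappa\neq0$ the inequality is $\Phi_w(\sigma/\kappa)\ge0$, and for $\kappa=0$ it is trivial.

So each set $\{P\ge c|\ell_0|\}$ with $c>0$ is invariant. It omits $\pm x_*$, where $P=0$ and $\ell_0\neq0$. If $P(x_0)>0$, it contains $x_0$ for small $c$. ∎

A real Gaussian matrix has about $\sqrt{2n/\pi}$ real eigenvalues on average [5]. With high probability, all the corresponding zeros are out of reach.

**Theorem 3.** *Let $B$ have independent $\mathcal N(0,1/n)$ entries. With probability tending to one as $n\to\infty$, every zero of (18) has a strictly blocked Jacobian. In that event, for almost every $x_0$ there is $c(B,x_0)>0$ such that $\|F(x_k)\|\ge c(B,x_0)$ for all $k$ and all choices of real step-sizes.*

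*Proof.* The eigenvalues are almost surely simple. Put $\delta=n^{-1/3}$ and $\gamma_n=\frac12\big(\log n-5\log\log n-\log(2\pi^4)\big)$. We use three published results.

1. With overwhelming probability, a disc of radius $\varrho\ge n^{-1/2}$ inside the unit disc contains $n\varrho^2+O(n^{1/2+o(1)}\varrho)$ eigenvalues. This is the local circular law [16, Theorem 20].
2. Write the eigenvalues in the upper half-plane as
$$1+\sqrt{\gamma_n/(4n)}+\frac{u}{\sqrt{4\gamma_nn}}+\frac{\mathrm iv}{(\gamma_nn)^{1/4}}.$$
The points $(u,v)$ converge to a Poisson process with intensity $\pi^{-1/2}e^{-u-v^2}$ [3, Theorem 2].
3. The largest real eigenvalue is at most $1+O(n^{-1/2})$ in probability [13]; see also [3, (62)].

Apply the first result to a fine grid of discs of radius $\delta/2$. With probability tending to one, every disc of radius $\delta$ inside the unit disc then contains an eigenvalue.

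Apply the second result to the box $|u|\le T$, $1\le v\le2$, and let $T\to\infty$. Together with the third result, this shows that with probability tending to one there is an eigenvalue $\hat\nu$ such that
$$\nu_0<\operatorname{Re}\hat\nu\le1+\delta\ \text{ for every real eigenvalue }\nu_0,\qquad\operatorname{Im}\hat\nu\ge(\gamma_nn)^{-1/4}\ge19\delta.$$

Assume both events, let $n$ be large, and let $\nu_0\ge0$ be a real eigenvalue. The disc of radius $\delta$ about $\nu_0-4\delta+20\mathrm i\delta$ lies in the unit disc. So the Jacobian has an eigenvalue $\mu$ with $0<-\operatorname{Re}\mu\le5\delta$ and $\operatorname{Im}\mu\ge19\delta$.

It also has an eigenvalue $\lambda$ with $0<\operatorname{Re}\lambda\le8\delta$ and $\operatorname{Im}\lambda\ge19\delta$. If $\nu_0\le1-7\delta$, this follows by using the disc about $\nu_0+4\delta+20\mathrm i\delta$. Otherwise we take $\lambda=\hat\nu-\nu_0$. Since $19>2\cdot8$, Lemma 3 applies.

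The negative real eigenvalues are handled by passing to $-B$, which has the same distribution. For the last claim, intersect the finitely many invariant sets given by Lemma 8. The intersection is compact and invariant, contains $x_0$, and contains no zero of $F$. ∎

## 6 Concluding Remarks

Near a generic zero of a tangent vector field, the directions $\pm F$ are enough to solve (1) from every starting point. When the Jacobian is not blocked, a periodic sequence of step-sizes does so with a bounded increase of the residual. When it is strictly blocked, most starting points require the residual to rise from $r$ to a fractional power of $r$, which the line search of RSANE forbids. A rise to order $r^{2/3}$ always suffices, and it is sometimes necessary. For special fields such as (18) with nonsymmetric $B$, even an unlimited rise may not help. There the change of direction suggested in [12] cannot be avoided.

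Two questions remain open. For $n\ge6$, our upper and lower exponents may differ when no pair attaining the minimum in (8) is strictly blocking by itself. We also give no bound on the number of steps in a sweep, and we do not know whether a simple rule based only on values of $F$ can attain the optimal overshoot.
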